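\documentclass[aps,onecolumn,a4paper]{revtex4-2}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]

\begin{document}

\title{Extreme tipping points of cooperation under a generalized death-birth process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the generalized death-birth process of Wang and Szolnoki, a player who revises its strategy gives a weight $w$ to its own fitness. On an unweighted transitive graph of size $N$ and degree $k$, no benefit-to-cost ratio supports cooperation once $w$ reaches the tipping point $w^\star=1-2k/N$. In this work, we ask how far the tipping point can be moved by choosing the graph. We consider the donation game with averaged payoffs in the weak-selection limit, a uniformly placed mutant, and a single connected undirected graph without self-loops for both interaction and dispersal. Among unweighted graphs with degrees at most $\Delta$, where $2\le\Delta<N$, we prove that the smallest value of $1-w^\star$ is of order $1/(N\Delta)$. Additional links, which lower the tipping point of a regular graph, can therefore raise it to $1-\Theta(N^{-2})$. With arbitrary edge weights, the infimum of $1-w^\star$ is of order $2^{-N/2}$. Both results are sharp up to constant factors. In particular, the smallest weighted population that can support cooperation at focal weight $w$ has $2\log_2[1/(1-w)]+O(1)$ members. The same proofs show that the largest death-birth effective population size is of order $N^2$ for unweighted graphs and $2^{N/2}$ for weighted graphs.
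\end{abstract}

\maketitle

\section{INTRODUCTION}

Cooperators pay a cost that defectors avoid, yet they can succeed when each individual meets only a few fixed partners \cite{nowak92}. Evolutionary graph theory makes this observation quantitative \cite{lieberman05}. Under death-birth updating and weak selection, cooperation is favored on a large regular graph when the benefit-to-cost ratio exceeds the degree \cite{ohtsuki06,taylor07,chen13}. On any other undirected graph, the threshold can be computed from the meeting times of random walks \cite{allen17}.

The death-birth rule disregards the fitness of the player being updated. Wang and Szolnoki \cite{ws23} restored it with a focal weight $w$ and solved the resulting model on transitive graphs. They found that the threshold grows with $w$ and diverges at a tipping point, which is $w^\star=1-2k/N$ when the game and the updating take place on the same unweighted graph. Later works combined the focal weight with self-interaction \cite{wzs23}, let self-loops depend on the degree \cite{zeng25}, and studied personal weights together with incomplete information about neighbors \cite{xwang23,xwang26}. In a different direction, edge weights have been optimized to lower the threshold of birth-death updating \cite{chowdhury26}.

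The tipping point does not involve the payoffs. It is a property of the graph, and it measures how much inertia a population can tolerate before cooperation becomes impossible. It is then natural to ask how large it can be for a given number of players. The transitive formula suggests that one should use as few links as possible, so that nothing does much better than the ring, where $1-w^\star=4/N$. On the other hand, edge weights can differ without limit, so it is not clear that $w^\star$ stays away from $1$ even at fixed $N$. To our knowledge, this question has not been considered.

The closest extremal problem concerns constant selection. Allen {\it et al.} \cite{allen20} showed that the effect of weak selection under death-birth updating is governed by an effective population size $N_e$, and found the first graphs with $N_e>N$. Their strongest examples are weighted and have $N_e/N\to3/2$. Richter \cite{richter} obtained unweighted examples by deleting edges from regular graphs, and Svoboda {\it et al.} \cite{svoboda24} built weighted graphs that amplify selection under both death-birth and birth-death updating. At a fixed fitness advantage, death-birth amplification is known to be bounded \cite{tkadlec20}. We are not aware of an earlier determination of how fast $N_e$ can grow with $N$.

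Our goal is to find the order of the smallest possible gap $1-w^\star$. We work under weak selection, with averaged payoffs, a uniformly placed mutant, and one undirected graph without self-loops. For unweighted graphs with degrees at most $\Delta$ the answer is $1/(N\Delta)$, so the best unweighted graphs are dense. For weighted graphs it is $2^{-N/2}$. We first define the model and express the tipping point through meeting times. We then bound it on every graph and construct graphs that attain the bounds up to constant factors. Finally, we transfer the results to other games, including constant selection.

\section{MODEL}\label{def}

\subsection{Graphs and random walks}

The players occupy the nodes $V=\{1,\dots,N\}$, $N\ge3$, of a connected graph, which serves for both interaction and dispersal. The edge weights satisfy $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. The graph is unweighted if every $a_{ij}$ is $0$ or $1$. We write
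\begin{equation}
k_i=\sum_j a_{ij},\qquad K=\sum_i k_i,\qquad e_{ij}=\frac{a_{ij}}{k_i},\qquad q_i=\frac{k_i}{K},\qquad p_i=\sum_j e_{ij}e_{ji}.
\end{equation}
The matrix $E=(e_{ij})$ defines a random walk with stationary distribution $q$, and $q_ie_{ij}=q_je_{ji}$. The number $p_i\le1$ is the probability of returning to $i$ in two steps.

Let two independent walkers start at $i$ and $j$, each jumping at rate one. We denote by $\tau_{ij}$ twice their expected meeting time, so that $\tau_{ii}=0$. The remeeting time at $i$ is $\tau_i=1+\sum_je_{ij}\tau_{ij}$ \cite{allen17}. Conditioning on the first jump when $i\ne j$, and using the definition of $\tau_i$ when $i=j$, gives
\begin{equation}\label{rec}
\tau_{ij}-\frac12\sum_l\left(e_{il}\tau_{lj}+e_{jl}\tau_{il}\right)=1-\mathbf 1_{\{i=j\}}\tau_i .
\end{equation}
Multiplying by $q_iq_j$ and summing yields the known identity
\begin{equation}\label{kac}
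\sum_iq_i^2\tau_i=1 .
\end{equation}
We will need two other averages of the remeeting times,
\begin{equation}
N_e=\sum_iq_i\tau_i,\qquad \Lambda=\sum_iq_i\tau_ip_i\le N_e .
\end{equation}
The first is the effective population size of Ref.~\cite{allen20}.

\subsection{Playing games on the graph}

A state is a vector $x\in\{0,1\}^V$, where $x_i=1$ stands for cooperation. In the donation game with benefit $b$ and cost $c$, where $b>c>0$, the averaged payoff of player $i$ is
\begin{equation}
\pi_i=-cx_i+b\sum_je_{ij}x_j .
\end{equation}
Its fitness is $F_i=1-\delta+\delta\pi_i$, where $\delta$ is the selection strength.

\subsection{Updating strategies on the graph}

We use the rule of Ref.~\cite{ws23} with a common focal weight $0\le w<1$. A uniformly chosen player $i$ adopts the strategy of $j$ with probability
\begin{equation}\label{update}
P(i\gets j)=\frac{(1-w)e_{ij}F_j}{wF_i+(1-w)\sum_le_{il}F_l},
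\end{equation}
and keeps its own with the remaining probability. Let $\rho_C$ be the fixation probability of one cooperator placed uniformly at random among defectors, and define $\rho_D$ in the same way. We say that cooperation is \emph{favored} if $\rho_C-\rho_D$ has a positive derivative at $\delta=0$. Thus the limit $\delta\to0$ is taken with the graph and all other parameters fixed. Cooperation is \emph{reachable} if it is favored for some $b>c>0$.

\section{Theoretical analysis}

\subsection{The tipping point of an arbitrary graph}

The calculation in this subsection follows the method of Ref.~\cite{allen17}. We include it because its intermediate steps are used later.

Fixation probabilities are unchanged if we run the process in continuous time and let $i$ copy $j$ at rate $P(i\gets j)/(1-w)$. Denote the generator by $\Omega_\delta$. At $\delta=0$ the rate is $e_{ij}$, so the neutral process is the voter model for every $w$. The weighted frequency $M(x)=\sum_iq_ix_i$ satisfies $\Omega_0M=0$, and a neutral mutant at $v$ fixes with probability $q_v$.

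For a state $x$ containing both strategies, let $\mathcal T(x)$ be the expected time that the neutral process spends in $x$, summed over the $N$ possible positions of a single initial cooperator. Sums over $x$ will run over these states. The ancestral lines of $i$ and $j$ are coalescing random walks \cite{liggett}. If they have not met, exactly two initial positions lead to $x_i\neq x_j$, and otherwise none does. Hence
\begin{equation}\label{dual}
\sum_x\mathcal T(x)\,|x_i-x_j|=\tau_{ij}.
\end{equation}

Write $\langle f,g\rangle=\sum_iq_if_ig_i$. Expanding Eq.~\eqref{update} gives $\Omega_\delta M=\delta D+O(\delta^2)$, where
\begin{align}
D(x)&=\sum_{i,j}q_ie_{ij}(x_j-x_i)\left[\pi_j-w\pi_i-(1-w)(E\pi)_i\right]\nonumber\\
&=2w\langle x,(I-E)\pi\rangle+(1-w)\langle x,(I-E^2)\pi\rangle .\label{drift}
\end{align}
The expected occupation times of a finite absorbing chain are smooth in $\delta$. Dynkin's formula, summed over the initial positions, therefore gives $N\rho_C-1=\delta\sum_x\mathcal T(x)D(x)+O(\delta^2)$.

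Let $\tau^{(m)}=\sum_{i,j}q_i(E^m)_{ij}\tau_{ij}$. By Eq.~\eqref{dual}, $\sum_x\mathcal T(x)\langle x,(I-E^m)x\rangle=\tau^{(m)}/2$. Multiplying Eq.~\eqref{rec} by $q_i(E^m)_{ij}$ and summing gives $\tau^{(m+1)}-\tau^{(m)}=\sum_iq_i(E^m)_{ii}\tau_i-1$, so that
\begin{equation}
\tau^{(1)}=N_e-1,\qquad \tau^{(2)}=N_e-2,\qquad \tau^{(3)}=N_e+\Lambda-3 .
\end{equation}
Substituting $\pi=(-cI+bE)x$ into Eq.~\eqref{drift}, we obtain
\begin{equation}\label{rho}
\rho_C=\frac1N+\frac{\delta}{2N}\Big\{b\left[(1-w)\Lambda-2\right]-c\left[(1+w)N_e-2\right]\Big\}+O(\delta^2).
\end{equation}
Replacing $x$ by $1-x$ changes the sign of the payoffs up to a constant, so the first-order term of $\rho_D$ is the opposite one.

A connected graph with $N\ge3$ has $N_e-2=\tau^{(2)}>0$. Consequently, cooperation is reachable exactly when $w<w^\star$, and it is then favored exactly when $b/c>(b/c)^*$, where
\begin{equation}\label{tip}
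w^\star=1-\frac2\Lambda,\qquad \left(\frac bc\right)^*=\frac{(1+w)N_e-2}{(1-w)\Lambda-2}.
\end{equation}
If all weighted degrees are equal, Eq.~\eqref{kac} gives $N_e=N$ and hence $1-w^\star\ge2/N$. On an unweighted $k$-regular graph we have $\Lambda=N/k$, which recovers the formulas of Ref.~\cite{ws23}.

We can now state the two main results.

\emph{Unweighted graphs. There is an absolute constant $C$ such that, whenever $2\le\Delta\le N-1$,}
\begin{equation}\label{mainU}
\frac{4}{N\Delta}\le\min\,(1-w^\star)\le\frac{C}{N\Delta},
\end{equation}
\emph{where the minimum is over connected unweighted graphs with $N$ nodes and degrees at most $\Delta$.}

\emph{Weighted graphs. For every $N\ge6$,}
\begin{equation}\label{mainW}
2^{-N/2-9}\le\inf\,(1-w^\star)\le2^{5-\lfloor N/2\rfloor},
\end{equation}
\emph{where the infimum is over all $N$-node graphs of Sec.~\ref{def}. The same bounds hold for the infimum over weighted trees.}

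The left-hand inequalities are proved in the rest of this section, and the right-hand ones in Sec.~\ref{construct}.

\subsection{Theoretical limit for unweighted graphs}

In an unweighted graph,
\begin{equation}\label{LU}
\Lambda=K\sum_iq_i^2\tau_i\,\frac{p_i}{k_i},\qquad \frac{p_i}{k_i}=\frac1{k_i}\sum_{j:\,a_{ij}=1}\frac1{k_ik_j}.
\end{equation}
Since the graph is connected and $N\ge3$, adjacent nodes satisfy $k_ik_j\ge2$. Equation~\eqref{kac} then gives $\Lambda\le K/2$. In the same way, $N_e=K\sum_iq_i^2\tau_i/k_i\le K$. Therefore
\begin{equation}\label{upU}
1-w^\star\ge\frac4K\ge\frac4{N\Delta},\qquad N_e\le K\le N\Delta .
\end{equation}
On a $k$-regular graph, this bound on $1-w^\star$ misses by a factor $k^2/2$. The substance of Eq.~\eqref{mainU} is that other graphs attain it up to a constant.

\subsection{Theoretical limit for weighted graphs}

The preceding argument gives no bound in terms of $N$ when the weights are arbitrary. We use instead the fact that $N_e-1$ measures the total distance traveled by the martingale $M$. Under neutral drift, player $i$ changes strategy at rate $\lambda_i(x)=\sum_je_{ij}|x_i-x_j|\le1$. By Eq.~\eqref{dual},
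\begin{equation}
\eta_i\equiv\sum_x\mathcal T(x)\lambda_i(x)=\sum_je_{ij}\tau_{ij},\qquad N_e-1=\sum_iq_i\eta_i .
\end{equation}

First, we show that $M$ cannot move much while it lies in a small set. The argument is a discrete form of the occupation-time formula for martingales. Fix a node $i$ and a set $\mathcal X$ of states. Let $U$ be the union of the intervals $[M(x)-q_i,M(x)+q_i]$ over $x\in\mathcal X$, and let $|U|$ be its length. Define a convex function by $\phi(0)=\phi'(0)=0$ and $\phi''=\mathbf 1_U$. Since $\Omega_0M=0$,
\begin{equation}
\Omega_0\phi(M)=\sum_l\lambda_l\left[\phi(M\pm q_l)-\phi(M)\mp q_l\phi'(M)\right],
\end{equation}
with the upper sign when $x_l=0$. Every bracket is nonnegative, and the one with $l=i$ equals $q_i^2/2$ if $x\in\mathcal X$. Dynkin's formula gives
\begin{equation}\label{occ}
\frac{q_i^2}{2}\sum_{x\in\mathcal X}\mathcal T(x)\lambda_i(x)\le\sum_v\left[q_v\phi(1)-\phi(q_v)\right]\le\phi(1)\le|U| .
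\end{equation}

Second, we choose $i$ and $\mathcal X$. Taking all states would give a bound with base $2$. To reach the base $\sqrt2$, we show that every much heavier node has a partner with which it usually agrees. Label the nodes so that $q_1\ge\dots\ge q_N$, and let $i$ be an index $l$ that maximizes $(4/5)^lq_l\eta_l$. Then
\begin{equation}\label{choice}
q_l\eta_l\le(5/4)^{l-i}q_i\eta_i\qquad\text{for all }l .
\end{equation}
Put $n=N-i+1$, and call a node $l$ heavy if $q_l\ge16nq_i$. Heavy nodes have $l<i$, and Eq.~\eqref{choice} implies
\begin{equation}\label{heavy}
\sum_{l\text{ heavy}}\eta_l\le\frac{\eta_i}{16}\sum_{d\ge1}\left(\frac45\right)^d=\frac{\eta_i}4 .
\end{equation}
Reversibility gives $e_{lj}\le q_j/q_l$, so a heavy node satisfies $\sum_{j\ge i}e_{lj}\le nq_i/q_l<1/2$. It therefore has a neighbor $l'<i$ with $\tau_{ll'}\le2\eta_l$. There are no self-loops, so $l'\ne l$.

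Let $\mathcal X$ consist of the states in which $x_l=x_{l'}$ for every heavy $l$. By Eqs.~\eqref{dual} and \eqref{heavy}, the sum of $\mathcal T(x)$ over $x\notin\mathcal X$ is at most $\eta_i/2$. Since $\lambda_i\le1$, the sum on the left of Eq.~\eqref{occ} is at least $\eta_i/2$. Thus
\begin{equation}\label{etaU}
q_i\eta_i\le4|U|/q_i .
\end{equation}

Third, we estimate $|U|$. The pairs $\{l,l'\}$ form a graph on the $N-n$ nodes $1,\dots,i-1$. Suppose that it has $s$ isolated nodes. None of these is heavy, and there are at most $(N-n-s)/2$ other components. A state in $\mathcal X$ is constant on each component. The isolated nodes and the nodes $i,\dots,N$ together contribute at most $(16ns+n)q_i$ to $M$. Hence
\begin{equation}\label{Usize}
|U|\le2^{(N-n-s)/2}(16ns+n+2)\,q_i\le19\,n\,2^{(N-n)/2}q_i ,
\end{equation}
because $(16s+3)2^{-s/2}\le19$ for all integers $s\ge0$.

Summing Eq.~\eqref{choice} over $l$ and using Eqs.~\eqref{etaU} and \eqref{Usize}, we find
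\begin{equation}
N_e-1\le4\left(\frac54\right)^nq_i\eta_i\le304\,n\left(\frac{25}{32}\right)^{n/2}2^{N/2}\le912\cdot2^{N/2}.
\end{equation}
The last step uses that $n(25/32)^{n/2}$ is largest at $n=8$, where it is below $3$. On every graph, therefore,
\begin{equation}\label{upW}
\Lambda\le N_e<2^{N/2+10}.
\end{equation}
By Eq.~\eqref{tip}, this proves the left-hand inequality of Eq.~\eqref{mainW}.

\section{Explicit constructions}\label{construct}

\subsection{A weighted tree with traps of different depths}

The Fan of Ref.~\cite{allen20} attaches identical, tightly bound groups to a weakly connected hub. Each group acts as a trap for a random walker. We use traps of two nodes and give them widely different depths. Each additional trap then doubles our lower bound on $\Lambda$.

Let $N\ge6$ and $n=\lfloor N/2\rfloor-1$. A hub $h$ carries $n$ legs $h$--$u_j$--$v_j$. The remaining one or two nodes are leaves joined to $h$ with weight $1$. The weights on the legs are
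\begin{equation}
a_{hu_j}=\gamma_j=\varepsilon^j,\qquad a_{u_jv_j}=A_j=A^j\qquad(1\le j\le n-1),
\end{equation}
and leg $n$ is a copy of leg $n-1$, that is, $\gamma_n=\gamma_{n-1}$ and $A_n=A_{n-1}$. We call $\{u_j,v_j\}$ trap $j$ and write $\Gamma_j=\sum_{l\ge j}\gamma_l$. We first let $A\to\infty$ with $\varepsilon>0$ fixed, so that $K=(4+o(1))A_n$.

Two facts about a single walker are needed. Starting from $h$, it enters a trap after a time whose distribution does not depend on $A$, and this is trap $l$ with probability $\gamma_l/\Gamma_1$. Inside trap $j$, each jump from $u_j$ leads to $h$ with probability $\gamma_j/(A_j+\gamma_j)$, and each failure costs a round trip of mean duration $2$. From either node of the trap, the exit time divided by $A_j$ thus converges in distribution to an exponential variable with mean $2/\gamma_j$.

Define $m_j=\min(\tau_{hu_j},\tau_{hv_j})$. Start one walker at $h$ and the other in trap $j$, and condition on the first walker entering trap $l\ne j$ before any other trap. With probability $1-o(1)$, the second walker has not left trap $j$ by then. There are three cases.
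\begin{itemize}
\item If $A_l/A_j\to0$, then with probability $1-o(1)$ the first walker returns to $h$ before the second leaves trap $j$. They have not met, and the remaining value of $\tau$ is at least $m_j$.
\item If $A_l/A_j\to\infty$, then with probability $1-o(1)$ the second walker reaches $h$ before the first leaves trap $l$. They have not met, and the remaining value of $\tau$ is at least $m_l$.
\item If $\{j,l\}=\{n-1,n\}$, they cannot meet before one of them leaves its trap. By Fatou's lemma, the expected minimum of the two independent exit times is at least $(1-o(1))A_n/\gamma_n$. The remaining value of $\tau$ is at least twice this amount.
\end{itemize}
We apply the strong Markov property and move the terms from the first case to the left-hand side. This gives
\begin{subequations}
\begin{align}
\left(\Gamma_j+o(1)\right)m_j&\ge\sum_{l>j}\left(\gamma_l-o(1)\right)m_l &&(j\le n-2),\\
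\left(2\gamma_n+o(1)\right)m_j&\ge\left(2-o(1)\right)A_n &&(j=n-1,n).
\end{align}
\end{subequations}
Let $y_j=\liminf_{A\to\infty}m_j/K$ and $Y_j=\sum_{l\ge j}\gamma_ly_l$. The two inequalities become
\begin{equation}
Y_j\ge\left(1+\frac{\gamma_j}{\Gamma_j}\right)Y_{j+1}\quad(j\le n-2),\qquad Y_{n-1}\ge\frac12 .
\end{equation}

At the hub we have $q_h\tau_h\ge\sum_j\gamma_j\tau_{hu_j}/K$. Because of the leaves, $p_h\ge1/(1+\Gamma_1)$. Keeping only the hub in the sum that defines $\Lambda$, we obtain
\begin{equation}
\liminf_{A\to\infty}\Lambda\ge\frac1{2(1+\Gamma_1)}\prod_{j=1}^{n-2}\left(1+\frac{\gamma_j}{\Gamma_j}\right).
\end{equation}
As $\varepsilon\to0$, we have $\Gamma_1\to0$ and every factor in the product tends to $2$. Over these trees, therefore,
\begin{equation}\label{lowW}
\sup\Lambda\ge2^{n-3}=2^{\lfloor N/2\rfloor-4},
\end{equation}
which completes the proof of Eq.~\eqref{mainW}. For comparison, the $6\times6$ lattice studied in Ref.~\cite{ws23} has $w^\star=7/9$. A weighted tree on the same $36$ players can have $w^\star>0.9998$.

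\subsection{An unweighted graph with cliques of different sizes}

By Eqs.~\eqref{kac} and \eqref{LU}, we need a graph with many edges in which the distribution $q_i^2\tau_i$ nevertheless lies mostly on nodes of small degree. We place the edges in cliques at the ends of long paths, as in the lollipop graphs that maximize hitting times \cite{bw90}, and attach the paths to a sparse core. We use cliques of many sizes so that two walkers leaving the same core node can drift apart through progressively deeper traps. The proof uses the standard Dirichlet-form approach to reversible chains \cite{af}.

A lollipop of size $s\ge3$ consists of a clique of $s$ nodes and a path of $s$ edges from one clique node to a core node, called its root. Apart from the root it has $2s-1$ nodes. Their degrees sum to $s^2+s-1$, which lies between $s^2$ and $2s^2$.

Set $\varepsilon=10^{-6}$ and suppose that $\Delta_0\le\Delta\le N-1$, where $\Delta_0$ is a sufficiently large absolute constant. Let $r=3^J$ be the largest power of $3$ not exceeding $\varepsilon^2\Delta$; we may assume $J\ge2$. Put $n=\lfloor\varepsilon N/r\rfloor$, so that
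\begin{equation}\label{par}
n\ge1/\varepsilon,\qquad \varepsilon N/2\le nr\le\varepsilon N .
\end{equation}
For $j=1,\dots,J$, level $j$ consists of $n_j=2^{J-j}n$ lollipops of size $r_j=3^j$. Since $\sum_jn_jr_j<3nr$, they use fewer than $6\varepsilon N$ nodes. The remaining $N_0\ge N/2$ nodes form the core, and different lollipops receive different roots.

On the core we place a $4$-regular graph whose second adjacency eigenvalue is at most $7/2$. Such graphs exist for all large $N_0$, since the second eigenvalue of a uniformly random $4$-regular graph is at most $2\sqrt3+o(1)$ with probability tending to one \cite{friedman}. The whole graph is connected and unweighted, and its degrees are at most $\max(5,r)\le\Delta$.

For functions on $V$, let $\mathcal D(g,g')=\sum(g_i-g_j)(g'_i-g'_j)$, where the sum is over edges, and write $\mathcal D(g)=\mathcal D(g,g)$. Let $\mathcal D_0$ and $\mathcal D_L$ be the parts of this sum from the core and from a lollipop $L$. If $\bar g$ is the arithmetic mean of $g$ over the core, the eigenvalue bound reads
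\begin{equation}\label{poinc}
\sum_{i\in\mathrm{core}}(g_i-\bar g)^2\le2\mathcal D_0(g).
\end{equation}
For matrices $f$ and $f'$ with columns $f_{\cdot l}$ and $f'_{\cdot l}$, define the positive semidefinite form $\mathcal E(f,f')=\sum_lk_l\mathcal D(f_{\cdot l},f'_{\cdot l})$. Summation by parts gives $\mathcal E(\tau,f)=\sum_{i,l}k_ik_lf_{il}(\tau_{il}-\sum_je_{ij}\tau_{jl})$. If $f$ is symmetric, we can symmetrize in $i$ and $l$ and use Eq.~\eqref{rec}:
\begin{equation}\label{green}
\sum_iq_i^2\tau_if_{ii}=\sum_{i,l}q_iq_lf_{il}-\frac{\mathcal E(\tau,f)}{K^2}.
\end{equation}
For a probability vector $\mu$, write
\begin{equation}
\mu(g)=\sum_i\mu_ig_i,\qquad t(\mu)=\sum_{i,l}\mu_i\mu_l\tau_{il},\qquad \|\mu\|^2=\sum_i\frac{\mu_i^2}{k_i},
\end{equation}
and let $Z=\mathcal E(\tau,\tau)^{1/2}$. Equation~\eqref{green} with $f=\tau$ and the Cauchy--Schwarz inequality give, respectively,
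\begin{equation}\label{Z}
Z^2=K^2t(q),\qquad \sum_l\mu_l\sqrt{\mathcal D(\tau_{\cdot l})}\le\|\mu\|Z .
\end{equation}

We first bound $Z$ by passing from the core to the stationary distribution one level at a time. Let $\mu^0$ be $q$ conditioned on the core. For $1\le j\le J$, let $\mu^j$ be $q$ conditioned on the lollipops of level $j$, without their roots. Set $\mu^{J+1}=q$, with the convention $n_{J+1}=n$ and $r_{J+1}=r$. In each case $\|\mu^j\|^{-2}$ is the degree sum of the corresponding set of nodes.

For core nodes $i$ and $l$, Eq.~\eqref{poinc} implies $(g_i-g_l)^2\le4\mathcal D(g)$. Take $g=\tau_{\cdot l}$, which vanishes at $l$. By Eq.~\eqref{Z} and $\|\mu^0\|^2\le1/(4N_0)$,
\begin{equation}\label{start}
t(\mu^0)\le2\|\mu^0\|Z\le Z\sqrt{2/N}.
\end{equation}

A node $i$ in a lollipop $L$ of level $j$ is within $r_j+1$ steps of its root $z$. By Cauchy--Schwarz,
\begin{equation}
(g_i-\bar g)^2\le(r_j+3)\left[\mathcal D_L(g)+\tfrac12(g_z-\bar g)^2\right].
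\end{equation}
Each such lollipop has mass $1/n_j$ under $\mu^j$, and the roots are distinct. Averaging, and using Eq.~\eqref{poinc} and $r_j\ge3$, we get
\begin{equation}\label{means}
\left(\mu^j(g)-\bar g\right)^2\le\frac{2r_j}{n_j}\,\mathcal D(g).
\end{equation}
For the core, $\mu^0_i\le5/(4N_0)$ gives the same inequality with the constant $5/(2N_0)\le2r_1/n_1$. The ratio $r_j/n_j$ is nondecreasing and $q$ is a mixture of $\mu^0,\dots,\mu^J$, so Eq.~\eqref{means} also holds for $j=J+1$. Hence, for $1\le j\le J+1$,
\begin{equation}\label{two}
\left|\mu^j(g)-\mu^{j-1}(g)\right|\le2\sqrt{\frac{2r_j}{n_j}\mathcal D(g)},\qquad
\|\mu^j\|+\|\mu^{j-1}\|\le\frac{1+3/\sqrt2}{r_j\sqrt{n_j}} .
\end{equation}
The second inequality holds because the two degree sums are at least $n_jr_j^2$ and $2n_jr_j^2/9$. For $j=1$ this uses $4N_0\ge2n_1$. By the symmetry of $\tau$ and Eqs.~\eqref{Z} and \eqref{two},
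\begin{equation}\label{step}
t(\mu^j)-t(\mu^{j-1})=\sum_l\left(\mu^j_l+\mu^{j-1}_l\right)\left[\mu^j(\tau_{\cdot l})-\mu^{j-1}(\tau_{\cdot l})\right]\le\frac{9Z}{n_j\sqrt{r_j}} .
\end{equation}
For $j\le J$ we have $1/(n_j\sqrt{r_j})=(\sqrt3/2)^{J-j}/(n\sqrt r)$. This explains the choice of ratios: since $\sqrt3<2<3$, both these increments and the numbers of nodes form convergent geometric series. Summing Eq.~\eqref{step}, adding Eq.~\eqref{start}, and using $t(q)=Z^2/K^2$, we arrive at
\begin{equation}\label{Zbound}
\frac Z{K^2}\le\sqrt{\frac2N}+\frac{77}{n\sqrt r}.
\end{equation}

Next, we bound the share of the cliques in Eq.~\eqref{kac}. For a lollipop $L$ of size $s$, let $g^L$ increase linearly along the path from $0$ at the root to $1$, equal $1$ on the clique, and vanish elsewhere. Then $\mathcal D(g^L)=1/s$, and these functions have disjoint supports. Put $f_{il}=\sum_Lg^L_ig^L_l$. Every level has at least $n$ identical lollipops, so $q(g^L)\le1/n$. It follows that
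\begin{equation}
\sum_{i,l}q_iq_lf_{il}=\sum_Lq(g^L)^2\le\frac1n,\qquad \mathcal E(f,f)\le\sum_{j=1}^Jn_j\frac{2r_j^2}{r_j}\le6nr .
\end{equation}
The diagonal of $f$ is nonnegative and equals $1$ on the cliques. We apply Cauchy--Schwarz to $\mathcal E(\tau,f)$ in Eq.~\eqref{green} and use Eqs.~\eqref{par} and \eqref{Zbound}:
\begin{equation}
\sum_{i\in\mathrm{cliques}}q_i^2\tau_i\le\frac1n+\sqrt{6nr}\,\frac Z{K^2}\le\varepsilon+\sqrt{12\varepsilon}+77\sqrt{6\varepsilon}<\frac12 .
\end{equation}

By Eq.~\eqref{kac}, the other nodes carry more than half of the sum. Each of them has $p_i/k_i\ge1/25$. Indeed, a core node and all its neighbors have degree at most $5$, while an inner node of a path has degree $2$ and a neighbor of degree at most $5$. Equation~\eqref{LU} now gives
\begin{equation}\label{lowU}
\Lambda\ge\frac K{50},\qquad\text{where}\quad K\ge nr^2\ge\frac{\varepsilon^3}6N\Delta .
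\end{equation}
Thus $1-w^\star\le100/K$, within a factor $25$ of the bound~\eqref{upU} for graphs with the same number of edges. This proves the right-hand inequality of Eq.~\eqref{mainU} for $\Delta\ge\Delta_0$. For $2\le\Delta<\Delta_0$ the ring suffices, since it has $1-w^\star=4/N\le4\Delta_0/(N\Delta)$.

\section{Extension to different games}

First, consider an arbitrary two-player prisoner's dilemma with payoffs $T>R>P>S$. The usual reduction to a donation game \cite{tarnita09} can be seen directly. Using $2x_ix_j=x_i+x_j-|x_i-x_j|$, the payoff of $i$ against $j$ is
\begin{equation}
-cx_i+bx_j+P-\tfrac12(R-S-T+P)\,|x_i-x_j|,
\end{equation}
where $b-c=R-P$ and $b+c=T-S$, so that $b>c>0$. The last two terms are unchanged when the strategies are exchanged. To first order in $\delta$, they contribute equally to $\rho_C$ and $\rho_D$. Hence some prisoner's dilemma favors cooperation exactly when $w<w^\star$, and Eqs.~\eqref{mainU} and \eqref{mainW} apply to this whole class of games.

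Second, consider constant selection under the classic death-birth rule. The derivation of Eq.~\eqref{rho} did not use the signs of $b$ and $c$. Setting $b=0$, $c=-1$, and $w=0$ gives the fixation probability
\begin{equation}
\rho=\frac1N+\delta\,\frac{N_e-2}{2N}+O(\delta^2)
\end{equation}
of Ref.~\cite{allen20}. Since $\Lambda\le N_e$, Eqs.~\eqref{upU}, \eqref{upW}, \eqref{lowW}, and \eqref{lowU}, together with the ring for small $\Delta$, yield
\begin{equation}
\sup N_e=
\begin{cases}
\Theta(N\Delta)&\text{over unweighted graphs with degrees at most }\Delta,\ 2\le\Delta<N,\\
\Theta(2^{N/2})&\text{over weighted graphs.}
\end{cases}
\end{equation}
The ratio $N_e/N$, which tends to $3/2$ for the strongest examples of Ref.~\cite{allen20}, can therefore grow linearly in $N$ without edge weights and exponentially with them. These statements concern the slope at $\delta=0$, so they are consistent with the limits on amplification at fixed fitness \cite{tkadlec20}.

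\section{Conclusion}

When one undirected graph without self-loops governs both interaction and dispersal, the generalized death-birth process always has a weak-selection tipping point below $1$. We have determined, up to constant factors, how close to $1$ it can be. The smallest gap is of order $1/N$ for regular graphs, $1/N^2$ for unweighted graphs, and $2^{-N/2}$ for weighted graphs. By Eq.~\eqref{upU}, an unweighted graph can reach the order $1/N^2$ only if it contains a positive fraction of all possible links. The advantage of sparseness on transitive graphs is thus reversed among the best unweighted graphs.

The results can also be read as the size $N_{\min}(w)$ of the smallest population in which cooperation is reachable at a given focal weight. As $w\to1$,
\begin{equation}
N_{\min}(w)=
\begin{cases}
4/(1-w)+O(1)&\text{for unweighted regular graphs,}\\
\Theta\big((1-w)^{-1/2}\big)&\text{for unweighted graphs,}\\
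2\log_2[1/(1-w)]+O(1)&\text{for weighted graphs.}
\end{cases}
\end{equation}

Cooperation still requires a large benefit when the focal weight is large. Equation~\eqref{tip} and $\Lambda\le N_e$ give $(b/c)^*\ge(1+w)/(1-w)$ on every graph with $w<w^\star$. Conversely, $(b/c)^*\le2(N_e/\Lambda)(1+w)/(1-w)$ whenever $1-w\ge2(1-w^\star)$. The ratio $N_e/\Lambda$ is bounded by an absolute constant for our unweighted graphs, and for our trees when $\varepsilon$ is small and $A$ is then taken large. In this range of $w$, their thresholds are within a constant factor of the best possible for any population size.

We have not optimized the constants, and the unweighted construction applies only to very large $N$. We also make no claim about the range of $\delta$ over which the first-order term dominates. The exact extremal graphs, the behavior at fixed selection strength, and the case of distinct interaction and dispersal graphs are not settled here.

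\end{document}
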